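# Closing the Zone Equations of a High-Threshold Leaky Integrate-and-Fire Neuron under Poisson Stimulation

Claude

*Autonomous unpublished manuscript*

*Abstract*—A leaky integrate-and-fire neuron has a threshold of $\theta$ impulse heights and receives, on average, $a$ Poisson impulses per relaxation time. We ask how well its first passage time can be imitated by constant-rate zone equations with one-zone upward steps, or by any time-homogeneous one-dimensional diffusion. Let $\theta\to\infty$ and put $b=\theta^{3/2}/a$. If $b\to\infty$ and $b^2=O(\ln\theta)$, the least total variation error is asymptotic to $\frac{\theta}{\pi a}e^{-\pi^2b^2/6}$. If $b\asymp1$, it is of order $\theta^{-1/2}$. These lower bounds hold against all infinitely divisible laws, and $\lfloor\theta\rfloor+1$ equations attain them. If $b^2/\ln\theta\to\infty$, which includes the classical diffusion regime, the same number of equations gives an error smaller than any power of $1/\theta$.

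## I. INTRODUCTION

Which part of a neuron's output statistics really requires input impulses of finite height? For the leaky integrate-and-fire (LIF) neuron with such impulses, the first passage problem was studied in [1], [2]. The density and its moment-generating function were found in [3], [4] for the case when two impulses can trigger the neuron. Kravchuk [5] treats any threshold by dividing the voltage range into zones, so that an impulse moves the voltage one zone up. The resulting equations are not closed: they contain downward flows, which are sums of multiple integrals of growing dimension.

The natural improvement is to close these equations, for instance by making each flow proportional to the probability of its zone. The continuous counterpart of such a closure is a diffusion, which [5] sets out to avoid. Diffusion limits and their shortcomings are discussed in [6], [7], a correction for finite impulses is derived in [8], and finite-state models are tested numerically in [9], [10]. These works examine particular approximations. We know of no lower bound on the error of all such closures or diffusions, and of none that is accurate to all orders in the impulse height.

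In this paper we obtain both, for high thresholds. The exact density is the output of a closed system of zone equations, plus an explicit ripple, plus a smaller remainder. No closure with one-zone upward steps and no time-homogeneous one-dimensional diffusion can reproduce the ripple.

## II. PROBLEM STATEMENT

### A. The neuron

Let $h$ be the impulse height, $\tau$ the relaxation time, $V_0$ the threshold and $\lambda$ the input intensity. We measure voltage in units of $h$ and time in units of $\tau$, and put
$$\theta=V_0/h,\qquad a=\lambda\tau,\qquad N=\lfloor\theta\rfloor+1,\qquad b=\theta^{3/2}/a .$$
The voltage starts from $0$, obeys $\dot V=-V$, and jumps by $1$ at the points of a Poisson process of rate $a$. Let $T$ be the first time it exceeds $\theta$, and $P(t)$ the density of $T$. As in [5], $N$ is the least number of impulses that can trigger the neuron.

### B. Closures and diffusions

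A *closure* is a Markov chain with constant rates on any finite number of ordered zones, which moves up only one zone at a time. It starts in a fixed zone, possibly after an exponential delay. It fires, with probability one, by leaving the top zone upward. The rates may depend on $\theta$ and $a$ in any way. The simplest example is
$$\dot p_1=-\mu_1p_1,\qquad \dot p_i=\mu_{i-1}p_{i-1}-\mu_ip_i\quad(2\le i\le N),\qquad Q(t)=\mu_Np_N(t),\tag{1}$$
started in zone 1. Its output $Q$ is the density of a sum of $N$ independent exponential variables.

In a closure, the passage from a zone to the next one takes an exponential time plus a geometric sum of independent excursions. Hence the firing time is infinitely divisible. The same is true of an almost surely finite first passage time of a time-homogeneous one-dimensional diffusion from a fixed point [11].

Let $d$ be the total variation distance from the law of $T$ to the set of infinitely divisible laws. Let $d_N$ be its distance to the set of laws (1). The least error of a closure lies between $d$ and $d_N$.

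So does the least error of a diffusion. Indeed, for a diffusion in natural scale, reflected and started at $0$, the Laplace transform of the passage time to $\ell$ is $1/u(\ell)$. Here $u''=s\,\mathfrak m u$, $u(0)=1$, $u'(0)=0$, and $\mathfrak m$ is the speed measure. By Stieltjes' theorem [12], any product $\prod_{i\le N}(1+s/\mu_i)$ with distinct $\mu_i>0$ equals $u(\ell)$ for some $\mathfrak m$ made of $N$ point masses. Smoothing the masses gives diffusions whose passage times converge weakly to (1). Each has an independent exponential summand whose rate converges to $\min\mu_i$, so the convergence holds in total variation.

### C. The result

**Theorem.** *Let $\theta\to\infty$ and $a=a(\theta)>0$.*

1. *If $b\to\infty$ and $b^2=O(\ln\theta)$, then*
$$d\sim d_N\sim\frac{\theta}{\pi a}\exp\Big(-\frac{\pi^2\theta^3}{6a^2}\Big).$$
2. *If $b$ stays in a compact subset of $(0,\infty)$, then $d\asymp d_N\asymp\theta^{-1/2}$.*
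3. *If $b^2/\ln\theta\to\infty$, then $d\le d_N=O(\theta^{-M})$ for every $M$.*

In particular, in cases 1 and 2 the time $T$ is not infinitely divisible for large $\theta$.

A quantity is *negligible* if it is $O(\theta^{-M})$ for every $M$. Hats denote Laplace transforms, and $c,C$ are positive constants. Throughout, $a=O(\theta^{3/2})$.

## III. THE METHOD

### A. The flow of probability across the threshold

Let $X(t)$ be the voltage when the threshold is removed. Its mean is $a(1-e^{-t})$, its variance is at most its mean, and it obeys Bernstein's inequality. By time reversal, $X(t)$ has the law of $\sum_{t_i\le t}e^{-t_i}$, where the $t_i$ are the arrival times. Thus $X(t)$ increases stochastically, and the derivative of $\Pr(X(t)>\theta)$ is
$$g(t)=a\Pr(\theta-e^{-t}<X(t)\le\theta).$$
Upward crossings of $\theta$ have mean rate $a\Pr(\theta-1<X(t)\le\theta)$. Downward crossings therefore have mean rate
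$$l(t)=a\Pr(\theta-1<X(t)\le\theta-e^{-t}).$$
Each upward crossing except the first follows a downward one. If $\nu$ is the law of the first passage time from $X=\theta$, we obtain
$$P=g+l-l*\nu .\tag{2}$$
This is the argument behind Seal's formula in risk theory [13]. We also have
$$\Pr(T>t)\le\Pr(X(t)\le\theta),\qquad \Pr(T\le t)\le at\Pr(X(t)>\theta-1).\tag{3}$$

The characteristic function of $X(t)$ is $\chi_t(k)=\exp\big(a\int_0^t(e^{ike^{-v}}-1)\,dv\big)$. Suppose $a\ge\theta/2$ and $1-e^{-t}\ge\theta/(4a)$. Then, uniformly in $t$ and $\alpha\in[0,1]$,
$$\Pr(\theta-\alpha<X(t)\le\theta)=\frac1{2\pi}\int_{|k|\le\theta^2}\chi_t(k)e^{-ik\theta}\,\frac{e^{ik\alpha}-1}{ik}\,dk+O(e^{-c\theta}).\tag{4}$$
To see this, discard the event that no impulse arrives during the last $\min(t,1)$ units of time. Its probability is at most $e^{-\theta/4}$. Integration by parts bounds the Fourier transform of the remaining measure by $Ce^{-\theta/4}a/|k|$ for $|k|\ge\theta^2$.

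Under the same conditions, $-\ln|\chi_t(k)|\ge a\int_{1-\theta/(4a)}^1(1-\cos kx)\,dx$. Hence
$$|\chi_t(k)|\le e^{-c\theta k^2}\quad(|k|\le\pi),\qquad |\chi_t(k)|\le e^{-c\min(\theta,\,b^2k^2)}\quad(k\in\mathbb R).\tag{5}$$

### B. Adjusting the rates

The next lemma lets a large collection of exponential variables absorb a small analytic correction.

**Lemma 1.** *Fix $m$ and $0<c\le1/4$, and let the integer $R$ tend to infinity. Suppose that the numbers $w_i\in(0,2]$ include at least $R$ in each interval $[\frac1{2j+3},\frac1{2j+2}]$, $1\le j\le m$. Let $\Delta(\zeta)$ be analytic and $o(R)$ on $|\zeta|\le c$, real for real $\zeta$, with $\Delta(0)=0$. Then moving $mR$ of the numbers in these intervals by $o(1)$ gives numbers $w_i'$ with*
$$\sum\ln(1+\zeta w_i')=\sum\ln(1+\zeta w_i)+\Delta(\zeta)+O(R|\zeta|^{m+1}),\qquad|\zeta|\le c .$$

*Proof.* Select $R$ numbers in the $j$-th interval and shift them all by $e_j$. Consider the map $e\mapsto\big(\sum_i (w_i')^{n}/(nR)\big)_{n\le m}$. The $j$-th column of its Jacobian at $0$ is the average of $(1,w,\dots,w^{m-1})$ over the $j$-th selection. The determinant is thus an average of Vandermonde determinants, all of one sign and bounded away from zero. The second derivatives are bounded.

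By the inverse function theorem, some $e=o(1)$ matches the first $m$ Taylor coefficients of $\Delta$. The remainder is $o(R)$ on the disc and vanishes to order $m+1$, so Schwarz's lemma applies. ∎

### C. The smooth part of the density

Fix $\varepsilon\in(0,1/4)$ and let $a\ge\theta+\theta^{1/2+\varepsilon}$. Put
$$r=\theta/a,\qquad\delta=1-r,\qquad\Theta=\theta\delta^2\ge\theta^{2\varepsilon}/4,\qquad t_*=-\ln\delta .$$
The mean voltage reaches $\theta$ at time $t_*$. We use the variables
$$t=t_*+ru,\qquad k=\delta\kappa,\qquad s=a\delta^2\zeta .$$
Then $\chi_t(k)e^{-ik\theta}=e^{\Theta\Phi}$, where
$$\Phi=i\kappa\frac{1-e^{-ru}}r+\sum_{j\ge2}\frac{(i\kappa)^j\delta^{j-2}(1-\delta^je^{-jru})}{r\,j\,j!}=i\kappa u-\frac{1+\delta}4\kappa^2+O\big((|\kappa|+|u|)^3\big).$$
This function is analytic in $(\kappa,u)$, uniformly in $r\in[0,1]$. For a small fixed $c_1$ and real $x,u$,
$$\operatorname{Re}\Phi(x+iu/2,\,u)\le-(x^2+u^2)/5,\qquad |x|,|u|\le c_1 .\tag{6}$$

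Let $I$ be the time interval $|u|\le c_1$. By (3) and Bernstein's inequality, $\Pr(T\notin I)$ is negligible. So is $l(t)$ at times before $I$.

On $I$, define $g_0,l_0$ by using the segment $\kappa=x+iu/2$, $|x|\le c_1$, as the contour in (4). Define $g_1,l_1$ by using the range $\pi\le|k|\le\theta^2$. Set these real functions to zero outside $I$, and put $P_j=g_j+l_j-l_j*\nu$. On the vertical segments joining $\pm c_1$ to $\pm c_1+iu/2$ we have $\operatorname{Re}\Phi\le-c$. So (2) and (5) give, uniformly on $I$,
$$P=P_0+P_1+\text{negligible}.\tag{7}$$

*The transform of $P_0$.* The generator of $X$ is
$$\mathcal Lf(v)=-vf'(v)+a\big(f(v+1)-f(v)\big).$$
For $f(v)=e^{\delta(\theta+1-v)}$ and $v\le\theta$, it satisfies $\mathcal Lf\le-\frac12a\delta^2f$. Optional stopping gives
$$\int e^{a\delta^2t/2}\,\nu(dt)\le e^\delta,\qquad\text{hence}\qquad|1-\hat\nu(s)|\le4\delta|\zeta|\quad(|\zeta|\le\tfrac12).\tag{8}$$
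By definition,
$$\hat P_0(s)=e^{-st_*}\frac\Theta{2\pi}\iint_{|x|,|u|\le c_1} e^{\Theta(\Phi-\zeta u)}\;\frac{e^{ike^{-t}}-1+(1-\hat\nu(s))(e^{ik}-e^{ike^{-t}})}{ik\delta}\,dx\,du .\tag{9}$$
By (8), the last fraction is analytic and equals $1+O(|x|+|u|+|\zeta|)$. The Hessian of $\Phi$ at the origin has determinant $1$.

For complex $|\zeta|\le c_2$, with $c_2$ small, the function $\Phi-\zeta u$ has one critical point at distance $O(|\zeta|)$ from the origin. Translate the square of integration to that point. By (6), the connecting pieces are exponentially smaller than the main term. Laplace's method gives, uniformly in this disc,
$$\hat P_0(s)=e^{-\Lambda(s)}\big(1+O(|\zeta|+\Theta^{-1/2})\big),\qquad \Lambda(s)=st_*-\tfrac{1+\delta}4\Theta\zeta^2+O(\Theta|\zeta|^3).\tag{10}$$
Here $-\Lambda(s)$ is the critical value of $\ln\chi_t(k)-ik\theta-st$.

For imaginary $\zeta$ with $|\zeta|\ge c_2$, shift $u$ by a small imaginary constant, in the direction in which $e^{-\Theta\zeta u}$ decays. Since $\nabla\Phi(0)=0$, (6) gives
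$$\operatorname{Re}\Phi\le-c\big(x^2+(\operatorname{Re}u)^2\big)+C(\operatorname{Im}u)^2.$$
Hence
$$|\hat P_0(s)|\le\theta^Ce^{-c\Theta}/|\zeta| .\tag{11}$$

Finally, $\hat P_0(0)-1$ is negligible. Up to a negligible error, $g_0$ is the time derivative of $(2\pi i)^{-1}\int e^{\Theta\Phi}d\kappa/\kappa$, taken from $-c_1$ to $c_1$ above the pole. By (6), this integral is negligible at $u=c_1$. At $u=-c_1$, the residue makes it $-1$ up to a negligible error.

*The exponent $\Lambda$.* For $0\le v\le\theta$ and $s>0$, let $p(v,s)$ be the positive root of
$$H_v(p):=a(e^p-1)-vp=s .$$
The critical point equations say that $ik=p(\theta,s)$ and $ike^{-t}=p(0,s)$. So $\Lambda'(s)=t=\ln\big(p(\theta,s)/p(0,s)\big)$. Since $\partial_vp=p\,\partial_sp$, it follows that $\Lambda(s)=\int_0^\theta p(v,s)\,dv$.

On the curve $p=\ln\frac{vy}{a\sin y}+iy$, $|y|<\pi$, we have $H_v(p)=-\mu(v,y)$, where
$$\mu(v,y)=a-v+v\ln\frac va+vG(y),\qquad G(y)=1-y\cot y+\ln\frac y{\sin y}.$$
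To the right of this curve, $\operatorname{Im}H_v$ has the sign of $\operatorname{Im}p$. Thus $p(v,s)$ is the only root there. Integrating $dp/(s-H_v(p))$ along the curve gives $\partial_sp=\pi^{-1}\int_0^\pi dy/(s+\mu(v,y))$. Similar formulas for the Lambert function appear in [14]. We conclude that
$$\Lambda(s)=\frac1\pi\int_0^\theta\!\!\int_0^\pi\ln\Big(1+\frac s{\mu(v,y)}\Big)dy\,dv .\tag{12}$$
The measure $dy\,dv/\pi$ has total mass $\theta$. This is why $N$ equations will suffice.

*Choice of rates.* Let $U$ be the image of this measure under $w=a\delta^2/\mu(v,y)$. We have
$$\frac{(a-v)^2}{2a}\le\mu(v,0)\le\frac{(a-v)^2}{a},$$
so $U$ is carried by $(0,2]$.

Each interval of Lemma 1 has $U$-mass at least $c\Theta r$. Indeed, for $\theta(1-\delta/2)\le v\le\theta$ we have $\mu(v,0)<3a\delta^2$. Then $w$ lies in the given interval when $G(y)$ lies in an interval whose length and endpoints are of order $\delta^2/r$. The function $G$ increases from $0$ to $\infty$, with $G'\le C(\sqrt G+G^2)$. So the corresponding $y$ fill a length of at least $c\delta r$. Note that $\Theta r\ge c\theta^{2\varepsilon}$.

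Add the mass $N-\theta$ at $w=1$. Cut the result into $N$ consecutive unit masses and replace each by a point $w_i$ of its range. Then $\sum\ln(1+\zeta w_i)=\Lambda(s)+O(1)$ for $|\zeta|\le1/4$.

By (10), Lemma 1 applies with $R\asymp\Theta r$ and $\Delta=O(1)$. For any fixed $m\ge2$ it gives a density $Q$ of the form (1), with rates $\mu_i=a\delta^2/w_i'\ge a\delta^2/2$, such that
$$\hat Q(s)=\frac{\hat P_0(s)}{\hat P_0(0)}\exp O(\Theta|\zeta|^{m+1}),\qquad|\zeta|\le c_2 .\tag{13}$$

Decrease $c_2$ if necessary. For imaginary $\zeta$ in this disc, (10) and (13) give $|\hat Q-\hat P_0|\le C\Theta^{(1-m)/2}$. On the rest of the imaginary axis we have (11) and $|\hat Q|\le(1+c|\zeta|^2)^{-R/2}$. By Plancherel's theorem, for any given $M$ a large enough $m$ gives
$$\int_I|P_0-Q|\,dt=O(\theta^{-M}).\tag{14}$$

If $b^2/\ln\theta\to\infty$, then $P_1$ is negligible by (5). The total variation distance equals $\int(P-Q)_+$. Hence (7) and (14) prove case 3 for $a\ge\theta+\theta^{1/2+\varepsilon}$.

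### D. The ripple

In cases 1 and 2 we have $c\le b\le C\sqrt{\ln\theta}$ and $r=b\theta^{-1/2}$. Put
$$z=\frac{a(t-t_*)}{\sqrt\theta},\qquad\gamma=at_*,\qquad q=e^{-\pi^2b^2/6},\qquad A=rq\ge\theta^{-C}.$$
Let $\varphi$ be the standard normal density. The symbol $\tilde O$ hides powers of $\ln\theta$. We compute $P_1$ for $|z|\le2\ln\theta$.

Consider $|k-2\pi j|\le\pi$ with $j\ne0$. By (5), the terms with $|j|>\ln\theta$ are negligible. For the others, let $v$ be uniform on $(0,t)$, and put
$$\psi=ke^{-v}-2\pi j,\qquad\beta=\frac{1-e^{-t}}t,\qquad\xi=\sqrt\theta\,\mathbb E\psi=\sqrt\theta\,(k\beta-2\pi j).$$
Then $\ln\chi_t(k)=at\,\mathbb E(e^{i\psi}-1)$. As $|\psi|\le\pi+o(1)$, its real part is at most $-c\xi^2$. So we may assume $|\xi|\le\ln\theta$, and then $\psi=\tilde O(\theta^{-1/2})$.

The following relations hold with errors $\tilde O(\theta^{-1/2})$:
$$\frac{at}\theta\approx1,\qquad\frac{at-\theta/\beta}{\sqrt\theta}\approx z,\qquad\frac\theta\beta\approx\gamma+\frac{bz}2,\qquad at\operatorname{Var}\psi\approx\frac{\pi^2j^2b^2}3 .$$
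Expanding $e^{i\psi}$ to second order, we get
$$\chi_t(k)e^{-ik\theta}=q^{j^2}e^{-ij(2\pi\gamma+\pi bz)}\,e^{i\xi z-\xi^2/2}\big(1+\tilde O(\theta^{-1/2})\big).$$
The remaining factors in (4), for $g$ and for $l$, are
$$\frac{e^{ike^{-t}}-1}{ik}=\frac{\xi}{2\pi j\sqrt\theta}-\frac r2+\tilde O(\theta^{-1}),\qquad\frac{e^{ik}-e^{ike^{-t}}}{ik}=r+\tilde O(\theta^{-1}).$$

Integrate over $\xi$ and sum over $j$. As a density in $z$,
$$g_1=-\theta^{-1/2}(\varphi W)'+\tilde O(q/\theta),\qquad W(z)=\sum_{j\ge1}\frac{q^{j^2}}{\pi j}\sin\big(j(2\pi\gamma+\pi bz)\big).$$
In the same way, $l_1$ is within $\tilde O(q/\theta)$ of a function with Lipschitz constant $\tilde O(q\theta^{-1/2})$. By (8), convolution with $\nu$ shifts $z$ by at most $\theta^{-1/2}\ln^2\theta$, apart from a negligible probability. Hence $l_1-l_1*\nu=\tilde O(q/\theta)$ for $|z|\le\ln\theta$.

Outside this range, $(\varphi W)'$ has negligible mass, and so does $P$ by (3). Since $P$ and $Q$ both have total mass one, (7) and (14) yield
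$$P-Q=-\theta^{-1/2}(\varphi W)'+o(A)\qquad\text{in }L^1(dz).\tag{15}$$
This gives the upper bound in case 2. When $b\to\infty$, (15) becomes
$$P-Q=-A\,\varphi(z)\cos(2\pi\gamma+\pi bz)+o(A).\tag{16}$$
Half the $L^1$ norm of (16) is $(1+o(1))A/\pi$, which is the upper bound in case 1.

### E. The lower bound

**Lemma 2.** *Let $e^{\Psi(\xi)}$ be an infinitely divisible characteristic function, with $\Psi$ continuous and $\Psi(0)=0$. Let $n\ge2$, and let $\Pi$ be a polynomial of degree less than $2n$. If $|\Psi-\Pi|\le\eta$ on $[-n,n]$, then $|\Psi-\Pi|\le C_n\eta(1+\xi^{2n})$ on $\mathbb R$.*

*Proof.* Let $\mathcal J$ be the Lévy measure. Take the central difference of order $2n$ at $0$, with step $y\le1$. It annihilates $\Pi$ and the polynomial terms of the Lévy–Khintchine formula. Therefore $\int(2-2\cos yx)^n\mathcal J(dx)\le4^n\eta$. Averaging over $y\in(0,1)$ gives $\int\min(1,x^{2n})\,\mathcal J(dx)\le C\eta$.

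Now expand $e^{i\xi x}$ to order $2n-1$ for $|x|\le1$. This shows that $\Psi$ is within $C\eta(1+\xi^{2n})$ of some polynomial of degree less than $2n$. That polynomial differs from $\Pi$ by $O(\eta)$ on $[-n,n]$, so their coefficients differ by $O(\eta)$. ∎

We work in the variable $z$, and write $f_Q,f_Z$ for characteristic functions. By (10) and (13), $f_Q(\xi)\sim e^{-\xi^2/2}$ uniformly for $|\xi|\le\ln\theta$. Each exponential summand of $Q$ has mean $O(\theta^{-1/2})$. So the derivative of order $2n$ of $\ln f_Q$ is $O(\theta^{1-n})$ on $\mathbb R$. Fix $n\ge2$ with $\theta^{1-n}\le A$.

It suffices to consider infinitely divisible laws $Z$ within distance $A$ of $P$. For these, (15) gives $\ln f_Z-\ln f_Q=O(A)$ on $[-n,n]$. Apply Lemma 2 with $\Pi$ the Taylor polynomial of $\ln f_Q$. We obtain
$$|f_Z(\xi)-f_Q(\xi)|\le CA(1+\xi^{2n})e^{-\xi^2/2},\qquad|\xi|\le\ln\theta .\tag{17}$$

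*Case 1.* Let $F$ be a fixed Fejér mean of $\operatorname{sign}\cos x$. It has no constant term, $|F|\le1$, and its coefficient of $\cos x$ can be made as close to $4/\pi$ as we wish. Use $-F(2\pi\gamma+\pi bz)$ as a test function.

Its finitely many frequencies tend to infinity and stay below $\ln\theta$. By (17), its integral against $Z-Q$ is $o(A)$. By (16), its integral against $P-Q$, divided by $A$, has a limit as close to $2/\pi$ as we wish. Hence $d\ge(1-o(1))A/\pi$.

*Case 2.* Suppose that along some sequence the distance from $Z$ to $P$ is $o(\theta^{-1/2})$. Pass to a subsequence on which $b$ and $\gamma\bmod1$ converge, and use their limits in $W$. By (15) and (17), the function
$$E(\xi)=e^{\xi^2/2}\int e^{i\xi z}\varphi(z)W(z)\,dz=\sum_{j\ne0}\frac{e^{2\pi ij\gamma-2\pi^2b^2j^2/3-\pi jb\xi}}{2\pi ij}$$
grows at most polynomially on $\mathbb R$. On the other hand,
$$E'(\xi)=\frac{ib}2\big(e^{3\xi^2/8}\vartheta(\xi)-1\big),\qquad\vartheta(\xi)=\sum_{j\in\mathbb Z}e^{2\pi ij\gamma-\frac23(\pi bj+3\xi/4)^2}.$$
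Here $\vartheta\not\equiv0$, because $e^{3\xi^2/8}\vartheta$ is a nonzero Laurent series in $e^{-\pi b\xi}$. Also $\vartheta(\xi+4\pi b/3)=e^{-2\pi i\gamma}\vartheta(\xi)$.

Take a short interval on which $\vartheta$ stays close to a nonzero value. The increments of $E$ over its translates by multiples of $4\pi b/3$ grow faster than any polynomial. This contradiction completes cases 1 and 2.

### F. Stimulation near the threshold

Let $\theta-K\sqrt{\theta\ln\theta}\le a\le\theta+\theta^{1/2+\varepsilon}$. We show that for given $K$ and $M$ there is $\varepsilon>0$ for which $d_N=O(\theta^{-M})$ in this range.

By Cramér's moderate deviation theorem, $\Pr(X(\ln\theta)>\theta)\ge\theta^{-C}$. Apply this to successive time blocks of length $\ln\theta$. We get $K'=K'(K)$ such that $\mathbb ET\le\theta^{K'}$ and $\Pr(T>\theta^{K'})$ is negligible.

Put $\sigma=\sqrt{a/2}$ and $x=(v-a)/\sigma$. The resting state is $x_0=-2\sigma$, and the threshold $x_1$ satisfies $|x_1|\le2\theta^\varepsilon$. Fix an integer $J\ge4K'+2M+2$ and put $Y=\theta^{4\varepsilon}$. Below, $D$ depends only on $J$. We take $\varepsilon$ so small that $Y^{D+3}\le\sigma^{1/2}$.

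*The diffusion eigenfunctions.* Let $f_s(x)$ solve $f''-xf'=sf$, with $f_s(x)\sim|x|^{-s}$ as $x\to-\infty$. For $\operatorname{Re}s>0$,
$$f_s(x)=\Gamma(s)^{-1}\int_0^\infty p^{s-1}e^{px-p^2/2}dp .$$
We use the following classical facts; see [15] for the probabilistic one.

For $\operatorname{Re}s\ge0$ and $x<x'$, the ratio $f_s(x)/f_s(x')$ is the Laplace transform of an Ornstein–Uhlenbeck passage time, so $|f_s|$ is nondecreasing. As a function of $s$, $f_s(x)$ is entire of order one. Its zeros $-\lambda_j$ are simple, and $0<\lambda_1<\lambda_2<\cdots$ are the Dirichlet eigenvalues on $(-\infty,x)$. Moreover,
$$\rho(s,x):=\frac{f_s'(x)}{f_s(x)}=\frac{sf_{s+1}(x)}{f_s(x)}=\sum_j\frac{\rho_js}{s+\lambda_j},\qquad\rho_j>0,\tag{18}$$
and $c/(1+|x|)\le\rho(1,x)\le1+x_+$.

From now on the $\lambda_j$ refer to $x=x_1$. We need three consequences.

(i) The zeros and poles of (18) interlace, so $\lambda_{j+1}>\lambda_j+1$. By Sturm's theorems and comparison with $x_1=0$, the number of $\lambda_j\le y$ is $y/2+O(1+|x_1|\sqrt y)$ for $y\ge1$.

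(ii) If $\operatorname{Re}s\ge0$, then $|\rho(s,x)|\le(1+|s|)\rho(1,x)$. Also $f_s^{(j)}=f_s\prod_{i<j}\rho(s+i,\cdot)$. So if in addition $|s|\le3Y$, then
$$|f_s^{(j)}(x)|\le C_jY^{2j}|f_s(x_1)|\qquad\text{for }x\le x_1+1/\sigma .$$
For complex $|s|\le3Y$ at distance at least $1/4$ from all $-\lambda_j$, (18) gives $|\rho(s,x_1)|\le CY^3$.

(iii) Uniformly for $|s|\le4Y$, we have $f_s(x_0)\sim(2\sigma)^{-s}$. Indeed, $w(x)=x^sf_s(-x)$ satisfies
$$w'(x)=s(s+1)\int_x^\infty(x/y)^{2s}e^{(x^2-y^2)/2}y^{-2}w(y)\,dy .$$
Thus $|w'|\le CY^2x^{-3}\sup|w|$ on $[2\sigma,\infty)$, and $w(\infty)=1$.

*An approximate solution.* Formally, $\mathcal L=\partial^2-x\partial+\sum_{j\ge3}2\sigma^{2-j}\partial^j/j!$. Since $(\partial^2-x\partial)f_s^{(j)}=(s+j)f_s^{(j)}$, the series
$$\exp\Big(-\sum_{j\ge3}\frac{2\sigma^{2-j}\partial^j}{j\,j!}\Big)f_s$$
solves $\mathcal LF=sF$ order by order in $1/\sigma$. It is an expansion of Novikov's martingale [16]. Let $F$ be its truncation after the term $\sigma^{-J}$.

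To make the solution constant above the threshold, add a boundary layer $B(y)=\sum_{i\le J}\sigma^{-i}B_i(y)$, where $y=\theta-v$. Let $F_i(y)$ be the coefficient of $\sigma^{-i}$ in the Taylor expansion of $F(x_1-y/\sigma)$ about $x_1$. We require $B_i=\kappa_i-F_i$ on $[-1,0)$, with $\kappa_i$ constant. For $y>0$ we require
$$B_i'(y)-B_i(y)+B_i(y-1)=e_i(y):=\tfrac12\big(-x_1B_{i-1}'+yB_{i-2}'+sB_{i-2}\big),$$
where terms with negative index are zero.

If $e_i$ decays exponentially, we solve this through the renewal equation
$$B_i(y)=\int_{y-1}^yB_i-\int_y^\infty e_i,\qquad y\ge0 .$$
By the renewal theorem for the uniform density, the solution converges exponentially fast to a limit. Adding a constant to $\kappa_i$ adds the same constant to $B_i$, so we can choose $\kappa_i$ to make the limit zero. Then $B_i$ and $B_i'$ decay exponentially, and the induction continues.

We have $B_0=0$ and $\kappa_0=f_s(x_1)$. All $B_i$ and $\kappa_i$ are linear in $f_s(x_1)$ and $f_s'(x_1)$, with coefficients that are real polynomials in $s$ and $x_1$. So
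$$\kappa(s):=\sum_{i\le J}\sigma^{-i}\kappa_i=f_s(x_1)\big(1+\alpha_0(s)+\alpha_1(s)\rho(s,x_1)\big),\tag{19}$$
where $\alpha_0,\alpha_1$ are real polynomials of size $O(Y^D/\sigma)$ on $|s|\le3Y$.

Let $s$ be imaginary, with $|s|\le3Y$. By (ii) and Taylor's theorem, $(\mathcal L-s)(F+B)$ on $[0,\theta]$ and $F+B-\kappa(s)$ on $(\theta,\theta+1]$ are both $O(\sigma^{1-J}Y^D|f_s(x_1)|)$. So is $B$ at the resting state. Dynkin's formula gives
$$\hat P(s)=\tilde P(s)+O(\theta^{K'}\sigma^{1-J}Y^D),\qquad\tilde P(s):=F(x_0)/\kappa(s),\qquad\tilde P(0)=1 .\tag{20}$$

*Choice of rates.* By (ii), the bracket in (19) is $1+o(1)$ on $|s|\le3Y$ outside the discs $|s+\lambda_j|<1/4$. The same holds on $[0,3Y]$. By Rouché's theorem, $\kappa$ has exactly one zero $-\lambda_j'$ in each disc with $\lambda_j\le2Y$. This zero is real by symmetry, and $\lambda_j'>0$. Put $\lambda_j'=\lambda_j$ when $\lambda_j>2Y$.

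By (i), there is a circle about $0$, of radius between $Y$ and $2Y-2$, at distance at least $1/2$ from all $-\lambda_j$. The function
$$\frac{\kappa(s)}{f_s(x_1)}\prod_{\lambda_j\le2Y}\frac{s+\lambda_j}{s+\lambda_j'}$$
is analytic and has no zeros inside this circle. On the circle, the logarithm of its modulus is $O(\ln Y)$, by the spacing of the $\lambda_j$. Hence its logarithm, normalized to vanish at $0$, is $O(\ln Y)$ on $|s|\le Y/4$.

Hadamard's factorization gives, on that disc,
$$f_s(x_1)=e^{\ell_0s+O(1)}\prod_{\lambda_j\le Y^2}(1+s/\lambda_j)$$
with $\ell_0$ real. The relation $f_2/f_1=\rho(1,\cdot)$ shows that $|\ell_0|\le3\ln Y+C$. Thus $\ell=\ell_0+\ln(2\sigma)$ is positive and of order $\ln\theta$.

Let $n=N-\#\{j:\lambda_j\le Y^2\}$, so that $n\ge\theta/2$. Using (iii), we find
$$\tilde P(s)=e^{-\Delta}\,(1+\ell s/n)^{-n}\prod_{\lambda_j\le Y^2}(1+s/\lambda_j')^{-1},\qquad|s|\le Y/4,$$
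where $\Delta$ is analytic, vanishes at $0$, and is $O(\ln Y)$.

Apply Lemma 1, with $\zeta=s/Y$, to the rates exceeding $2Y$. By (i) we may take $R\asymp Y$. We get a density $Q$ of the form (1) with
$$\hat Q(s)=\tilde P(s)\exp O(Y|s/Y|^{m+1}),\qquad|s|\le Y/4.\tag{21}$$

*High frequencies.* Put $\Omega=\theta^{3\varepsilon}$. By (i), at least $c\Omega$ rates of $Q$ lie below $\Omega$. So $\int_{|\omega|>\Omega}|\hat Q(i\omega)|\,d\omega$ is negligible.

Define $t_0$ by $ae^{-t_0}=12\theta^\varepsilon\sigma$. For $t\le t_0+1$, both $g$ and $l$ are negligible. For $t\ge t_0$, (5) lets us restrict (4) to $|k|\le\theta^\varepsilon/\sigma$. There every time derivative of $\ln\chi_t(k)$ is $O(\theta^{2\varepsilon})$. After a smooth cutoff on $[t_0,t_0+1]$, (2) shows that $P$ is uniformly within a negligible error of a function whose $j$-th derivative is $O(\theta^{1+2\varepsilon j})$ for every $j$.

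Consequently, a smooth frequency cutoff between $\Omega$ and $2\Omega$ changes both $P$ and $Q$ by uniformly negligible amounts. Now (20) and (21) give
$$\int(P-Q)_+\le C\theta^{K'}\Omega\big(\theta^{K'}\sigma^{1-J}Y^D+Y\theta^{-\varepsilon(m+1)}\big)+\text{negligible}.$$
This is $O(\theta^{-M})$ for large $m$.

### G. Rare firing

Let $a\le\theta-K\sqrt{\theta\ln\theta}$. Here the familiar exponential approximation for rare events suffices. Bernstein's inequality gives
$$p:=\sup_t\Pr(X(t)>\theta-1)\le\theta^{-cK^2}.$$
Any $3N$ impulses within a unit of time trigger the neuron, so $\ln\mathbb ET\le a+3N\ln(3N/a)$. Put $L=\theta+\ln(1+\mathbb ET)$. Then $aL\le C\theta^2$.

Let $X_L(t)$ be the voltage produced by the impulses in $(t-L,t]$. Up to firing, $0\le X-X_L\le\theta e^{-L}$. For $t\ge L$ we have $\mathbb E\,X_Lf(X_L)=a\int_{e^{-L}}^1\mathbb Ef(X_L+x)\,dx$. So the density of $X_L$ at $v>0$ is at most $a/v$.

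For $t\ge2L$, let $\mathcal B_t$ be the event that $X_L(t)>\theta-1$ and $X_L\le\theta$ on $(t-L,t]$. It is independent of $\{T>t-2L\}$, and $\mu=a\Pr(\mathcal B_t)\le ap$ does not depend on $t$. With $S(t)=\Pr(T>t)$, compare
$$P(t)=a\Pr(X(t)>\theta-1,\,T>t)\qquad\text{and}\qquad\mu S(t-2L)=a\Pr(\mathcal B_t,\,T>t-2L).$$
The two events can differ in only two ways.

- We have $t-2L<T\le t-L$ and $X_L(t)>\theta-1$. This has probability at most $p\Pr(t-2L<T\le t-L)$.
- We have $T>t-2L$, and $X_L$ lies within $\theta e^{-L}$ below $\theta-1$, either at time $t$ or just before an impulse in $(t-L,t]$. This has probability at most $2a(1+aL)e^{-L}S(t-2L)$.

Integrate over $t$, using $P\le ap$ on $[0,2L]$. We get
$$\|P-\mu S\|_1\le5apL+2a^2(1+aL)e^{-\theta}.$$
Since $S'=-P$, it follows that $\|P-\mu e^{-\mu t}\|_1\le2\|P-\mu S\|_1$. An exponential law is a total variation limit of the laws (1). So $d_N=O(\theta^{-M})$ for large $K$.

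Given $M$, we first choose $K$ as in this subsection, then $\varepsilon$ as in III.F, and finally use III.C with this $\varepsilon$. The three ranges cover case 3, and the theorem is proved. ∎

## IV. CONCLUSIONS

We have determined how far the zone equations can be closed at a high threshold. With suitably fitted rates, $N$ equations reproduce the first passage density beyond all orders in $1/N$ whenever $\lambda\tau=o(N^{3/2}/\sqrt{\ln N})$. A suitably fitted diffusion does the same. Under stronger stimulation, up to $\lambda\tau\asymp N^{3/2}$, the ripple (15) sets an error that no such model can avoid. Informally, the ripple records that the number of triggering impulses is an integer: $W$ is the rounding error, smoothed by the randomness of the accumulated leak.

The results are asymptotic, and the range $\lambda\tau\gg N^{3/2}$ is not treated. Our closure reproduces the output density; we make no claim about the individual zone probabilities. The lower bound does not apply to chains in which an impulse skips several zones, or to diffusions with time-dependent thresholds such as those of [17].

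## REFERENCES

[1] A. Tsurui and S. Osaki, "On a first-passage problem for a cumulative process with exponential decay," *Stochastic Process. Appl.*, vol. 4, 1976.

[2] W. J. Wilbur and J. Rinzel, "An analysis of Stein's model for stochastic neuronal excitation," *Biol. Cybern.*, vol. 45, 1982.

[3] A. K. Vidybida, "Output stream of leaky integrate-and-fire neuron without diffusion approximation," *J. Stat. Phys.*, vol. 166, 2017.

[4] O. K. Vidybida and O. V. Shchur, "Moment-generating function of output stream of leaky integrate-and-fire neuron," arXiv:2012.01501.

[5] K. Kravchuk, "Leaky integrate-and-fire neuron under Poisson stimulation," arXiv:1607.06563.

[6] P. Lánský, "On approximations of Stein's neuronal model," *J. Theor. Biol.*, vol. 107, 1984.

[7] M. Tamborrino and P. Lansky, "Shot noise, weak convergence and diffusion approximations," arXiv:2005.06067.

[8] M. Helias et al., "A Fokker-Planck formalism for diffusion with finite increments and absorbing boundaries," arXiv:0908.1960.

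[9] Y. Li, L. Chariker and L.-S. Young, "How well do reduced models capture the dynamics in models of interacting neurons?" arXiv:1711.01487.

[10] Z. Wang, L. Tao and Z.-C. Xiao, "Finite-state Markovian surrogates for long-time neuronal state distributions and firing rates," arXiv:2505.08254.

[11] M. Yamazato, "Hitting time distributions of single points for 1-dimensional generalized diffusion processes," *Nagoya Math. J.*, vol. 119, 1990.

[12] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002, Supplement II.

[13] H. L. Seal, *Survival Probabilities: The Goal of Risk Theory*, Wiley, 1978.

[14] G. A. Kalugin, D. J. Jeffrey and R. M. Corless, "Bernstein, Pick, Poisson and related integral expressions for Lambert W," *Integral Transforms Spec. Funct.*, vol. 23, 2012.

[15] D. A. Darling and A. J. F. Siegert, "The first passage problem for a continuous Markov process," *Ann. Math. Statist.*, vol. 24, 1953.

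[16] K. Borovkov and A. Novikov, "On exit times of Lévy-driven Ornstein–Uhlenbeck processes," arXiv:0709.1746.

[17] P. Lansky, L. Sacerdote and C. Zucca, "The Gamma renewal process as an output of the diffusion leaky integrate-and-fire neuronal model," arXiv:1610.00542.
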